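# Randomly Initialized Multiplicative Updates Reach the Global Minimum of Wide Regularized Non-negative Latent Factor Models with High Probability When Zero Is in the Support of the Initial Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The single latent factor-dependent, non-negative and multiplicative update (SLF-NMU) trains non-negative latent factor (NLF) models on incomplete matrices. Its analysis by Liu, Luo and Wang leaves open whether the limit is globally optimal and how the initial factors should be drawn. This paper addresses both questions for large latent dimension $d$, alternating updates and positive regularization constants. Let the initial factors be independent samples of a sub-Gaussian law $\nu$ on $(0,\infty)$, divided by $\sqrt d$. There are two results. a) Suppose that zero is in the support of $\nu$, as it is for the uniform law on $(0,c)$. Then for every non-negative matrix and every pattern of known entries, with or without biases, the iterates converge to a global minimizer with probability at least $1-c_1e^{-c_2d}$. The constants depend on the instance and the initialization. b) For every bounded $\nu$, the biased model has rank-two instances, with suitable positive initial biases, on which success requires $d$ to be exponential in the matrix size. If zero is outside the support, the algorithm fails on these instances for every $d$.

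***Index Terms*—**Non-negative Latent Factor Analysis, Multiplicative Update, Global Convergence, Random Initialization, Copositive Matrix, Łojasiewicz Inequality, High-Dimensional and Sparse Matrix

## I. Introduction

Recommender systems and interaction networks produce high-dimensional and sparse (HiDS) matrices, in which most entries are unknown. An NLF model fits the known entries by a product of two non-negative latent factor (LF) matrices. The SLF-NMU algorithm [2], [3] adapts the Lee–Seung updates [4] to this task. It needs no learning rate, and the cost of an iteration is linear in the number of known entries.

Liu, Luo and Wang [1] study its convergence to a Karush–Kuhn–Tucker (KKT) point. They leave two problems open. The first is to determine whether the limit is a global optimum, a local optimum or a saddle point [1, Sec. V-C]. The second is to choose the initial hypothesis [1, Sec. IV-E]. Their experiments suggest an approach to both: the *distribution* of the LFs settles during training, and independent random starts give almost the same error.

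The published theory of multiplicative updates mainly concerns stationarity. Lin [5] and Takahashi and Hibi [6] obtain stationary limit points for modified updates. Zhao and Tan [7] obtain them when a positive $\ell_1$ penalty is present. Panageas *et al.* [8] reach second-order stationarity with a different multiplicative algorithm. Stationarity does not settle the first problem, since Zhang [9] shows that non-negative low-rank problems can have spurious local minima however much the true rank is exceeded.

We follow the trajectory of the LF distribution and find that the two problems are linked. The contributions are as follows. All of them assume alternating updates and positive regularization constants.

a) *Global convergence.* Draw the initial LFs independently from a sub-Gaussian law on $(0,\infty)$ with zero in its support, at scale $d^{-1/2}$. On every fixed instance, SLF-NMU converges to an exact global minimizer, except with probability exponentially small in $d$ (Theorem 1). The start is strictly positive and independent of the data. No genericity, low-rank or sampling assumption is made.

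b) *Convergence of the LF distribution.* From every positive start, for finite $d$ and in the limit $d\to\infty$, the iterates have finite length and converge to a KKT point (Theorem 2). This also supplies a step missing from [1], where convergence is inferred from vanishing increments.

c) *Necessity.* For the biased model, a bounded law gives global convergence on all instances and for all positive initial biases if and only if zero is in its support. Even then, exponentially large $d$ can be required (Theorem 4 and Corollary 1).

The closest earlier result is due to Chizat and Bach [10]. They prove that certain infinite-width gradient flows are globally optimal *if they converge*. We borrow their strategy of exhibiting a component that would grow without bound near a non-optimal limit. Section V explains why SLF-NMU needs a different proof.

Section II fixes the notation. Section III proves global convergence, and Section IV proves the converse. Section V discusses related work and limitations, and Section VI concludes.

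## II. Preliminaries

### A. Problem Formulation

Let $M$ and $N$ be disjoint finite sets. Values $y_{m,n}\ge0$ are known for $(m,n)\in\Lambda\subseteq M\times N$, and each row and column has a known entry. The biased NLF (BNLF) model minimizes

$$\varepsilon=\frac12\sum_{(m,n)\in\Lambda}\Big((y_{m,n}-\hat y_{m,n})^2+\lambda_A\sum_{k=1}^d a_{m,k}^2+\lambda_X\sum_{k=1}^d x_{n,k}^2+\lambda_Bb_m^2+\lambda_Cc_n^2\Big)\tag{1}$$

over non-negative parameters, where $\hat y_{m,n}=\sum_k a_{m,k}x_{n,k}+b_m+c_n$. All regularization constants are positive. The NLF model has no biases. For that model, delete every bias variable, term and condition in Sections II and III.

***Definition* 1.** An *instance* consists of $\Lambda$, the known values, the regularization constants and the choice of model. Its *global minimum* $\varepsilon^*$ is the infimum of (1) over all non-negative parameters and all $d$.

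A point with $\varepsilon=\varepsilon^*$ is in particular a global minimizer for its own dimension $d$.

### B. LF Distributions as States

Put $V=M\cup N$, and let $\Lambda(u)$ be the set of known entries involving $u\in V$. From now on, $Y$ and $\hat Y$ are the symmetric $V\times V$ matrices that carry $y_{m,n}$ and $\hat y_{m,n}$ at the known positions and zero elsewhere. Define

$$(\ell_u,\gamma_u)=|\Lambda(u)|\,(\lambda_A,\lambda_B)\quad(u\in M),\qquad(\ell_u,\gamma_u)=|\Lambda(u)|\,(\lambda_X,\lambda_C)\quad(u\in N),$$

and $L=\operatorname{diag}(\ell_u)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\circ$ for the entrywise product.

***Definition* 2.** A *state* is a pair $(z,\beta)$, where $z$ is a square-integrable random vector in $\mathbb R_+^V$ and $\beta\in\mathbb R_+^V$. It is *positive* if all coordinates are almost surely positive. Its estimates and objective are

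$$\hat y_{u,v}=\mathbb E z_uz_v+\beta_u+\beta_v,\qquad \varepsilon=\frac12\sum_\Lambda(y-\hat y)^2+\frac12\mathbb E z^TLz+\frac12\sum_u\gamma_u\beta_u^2.\tag{2}$$

A model of dimension $d$ is a state. Stack the biases into $\beta$, choose $k$ uniformly from $\{1,\dots,d\}$, and let $z$ be $\sqrt d$ times the stacked $k$th columns of $A$ and $X$. Then (2) equals (1).

For any state, put

$$Q=\hat Y+L-Y,\qquad g=Qz,\qquad h=(\hat Y-Y)\mathbf 1+\gamma\circ\beta .$$

The KKT conditions are

$$g\ge0\ \text{ and }\ z\circ g=0\ \text{ almost surely},\qquad h\ge0,\qquad\beta\circ h=0.\tag{3}$$

### C. The SLF-NMU Algorithm

We apply the rules (6) and (9) of [1] to the two sides alternately. Step $t=0,1,\dots$ acts on $U_t=M$ for even $t$ and on $U_t=N$ for odd $t$:

$$z_u^+=z_u\frac{(Yz)_u}{(\hat Yz)_u+\ell_uz_u},\qquad \beta_u^+=\beta_u\frac{(Y\mathbf 1)_u}{(\hat Y\mathbf 1)_u+\gamma_u\beta_u},\qquad u\in U_t.\tag{4}$$

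The other coordinates are unchanged, and a zero coordinate stays zero. The matrix $\hat Y$ is recomputed after each step. Three elementary facts will be used.

**(F1)** For $u\in U_t$ we have $\ell_uz_u^+\le(Yz)_u$. Hence $|z^+|\le K_0|z|$, where $K_0$ depends only on the instance.

**(F2)** If $y_{u,v}>0$ and $z_u,z_v>0$, these two coordinates remain positive. Along a run from a positive state, therefore, $\hat y_{u,v}>0$ whenever $y_{u,v}>0$. We call a non-negative symmetric matrix supported on $\Lambda$ *admissible* if it has this property.

**(F3)** The map $(z,\hat Y)\mapsto z^+$ is positively homogeneous in $z$. It is jointly continuous for $z\in\mathbb R_+^V$ and admissible $\hat Y$. Continuity at $z_u=0$ follows from $z_u^+\le z_u\max_{y_{u,v}>0}(y_{u,v}/\hat y_{u,v})$, an empty maximum being zero. The bias update is continuous for the same reason.

## III. Global Convergence Analysis

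***Definition* 3.** Let $\nu$ be a probability law on $(0,\infty)$, and let $\operatorname{supp}\nu$ be its closed support in $[0,\infty)$. A *$\nu$-start* takes the entries of $A$ and $X$ to be independent samples of $\nu$, divided by $\sqrt d$. The initial biases are fixed positive numbers that do not depend on $d$.

***Theorem* 1.** Fix an instance and positive initial biases. Suppose that $0\in\operatorname{supp}\nu$ and that $\int e^{s\xi^2}\nu(d\xi)<\infty$ for some $s>0$. Then there are constants $c_1,c_2,c_3,T>0$ and $\alpha>1$, independent of $d$, with the following property. With probability at least $1-c_1e^{-c_2d}$, the iterates of (4) from a $\nu$-start converge to a point with $\varepsilon=\varepsilon^*$, and

$$\varepsilon_t-\varepsilon^*\le c_3t^{-\alpha}\qquad\text{for all }t\ge T.$$

The hypotheses cover the uniform laws on $(0,c)$ and Gaussian laws conditioned to be positive. Uniform and Gaussian starts are the two families tested in [1].

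Part A gives a certificate of optimality. Part B proves convergence with estimates independent of $d$. Part C verifies the certificate for $d=\infty$, and Part D returns to finite $d$.

### A. A Certificate of Global Optimality

A symmetric matrix $Q$ is *copositive on* $S\subseteq V$ if $z^TQz\ge0$ for all $z\ge0$ supported in $S$. It is *copositive* if this holds for $S=V$. The next lemma is the usual convexity of wide factorizations [13], [14], written for (2).

***Lemma* 1.** Let $Q$ and $h$ belong to a state $(z,\beta)$. Every other state $(z',\beta')$ satisfies

$$\varepsilon'-\varepsilon=\tfrac12\mathbb E z'^TQz'-\tfrac12\mathbb E z^TQz+h^T(\beta'-\beta)+\tfrac12\sum_\Lambda(\hat y'-\hat y)^2+\tfrac12\sum_u\gamma_u(\beta_u'-\beta_u)^2.\tag{5}$$

If $(z,\beta)$ satisfies (3) and $Q$ is copositive, then $(z,\beta)$ minimizes $\varepsilon$ over all states.

***Proof of Lemma* 1.** The objective is a quadratic function of $(\mathbb E zz^T,\beta)$, and (5) is its exact Taylor expansion. Under the stated conditions, $\mathbb E z^TQz=0$ and $h^T\beta=0$. The remaining terms are non-negative. ■

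### B. Convergence Uniformly in the Latent Dimension

***Theorem* 2.** Fix an instance.

a) From every positive state, the iterates of (4) converge in $L^2$ and almost surely to a state satisfying (3). They have finite length in $L^2\times\mathbb R^V$, and $\sum_t\|\hat Y_{t+1}-\hat Y_t\|<\infty$.

b) There are $\Delta,K_1>0$ and $\alpha>1$, depending only on the instance, such that $\varepsilon_{t_0}\le\varepsilon^*+\Delta$ implies $\varepsilon_{t_0+t}-\varepsilon^*\le K_1t^{-\alpha}$ for all $t\ge1$.

The proof needs a descent estimate and a gradient inequality. In this part, $K$ denotes constants that depend only on the instance and on an upper bound $\bar\varepsilon$ for the objective. On the set $\{\varepsilon\le\bar\varepsilon\}$, the quantities $\mathbb E|z|^2$, $|\beta|$ and $\|\hat Y\|$ are at most $K$.

We measure stationarity by the number $G\ge0$ defined by

$$G^2=\mathbb E\,\psi_Q(z)+\sum_u\beta_uh_u^2,\qquad \psi_Q(z)=\frac1{|z|}\sum_uz_u(Qz)_u^2,\qquad\psi_Q(0)=0.$$

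For fixed $Q$, the function $\psi_Q$ is continuous and homogeneous of degree two.

***Lemma* 2.** Along a run with $\varepsilon_0\le\bar\varepsilon$, the objective is non-increasing, and

$$\mathbb E|z_{t+1}-z_t|^2+|\beta_{t+1}-\beta_t|^2+\|\hat Y_{t+1}-\hat Y_t\|^2\le K(\varepsilon_t-\varepsilon_{t+1}),\tag{6}$$

$$G_t^2\le K(\varepsilon_t-\varepsilon_{t+2}).\tag{7}$$

***Proof of Lemma* 2.** Write $\delta=z^+-z$ and $\eta=\beta^+-\beta$. Let $P_u$ and $\tilde P_u$ be the two denominators in (4). For $u\in U_t$ we have $\delta_u=-z_ug_u/P_u$ and $\eta_u=-\beta_uh_u/\tilde P_u$. Omitting the terms of zero coordinates, put

$$D_t=\sum_{u\in U_t}\Big(\mathbb E\frac{P_u\delta_u^2}{z_u}+\frac{\tilde P_u\eta_u^2}{\beta_u}\Big)=\sum_{u\in U_t}\Big(\mathbb E\frac{z_ug_u^2}{P_u}+\frac{\beta_uh_u^2}{\tilde P_u}\Big)=-\mathbb E g^T\delta-h^T\eta .$$

Only one side moves, so

$$\varepsilon_{t+1}-\varepsilon_t=-D_t+\frac12\Big(\sum_\Lambda(\hat y^+-\hat y)^2+\mathbb E\delta^TL\delta+\sum_u\gamma_u\eta_u^2\Big).$$

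For a known entry with $u\in U_t$, the Cauchy–Schwarz inequality gives

$$(\hat y_{u,v}^+-\hat y_{u,v})^2=(\mathbb E\delta_uz_v+\eta_u)^2\le\hat y_{u,v}\Big(\mathbb E\frac{z_v\delta_u^2}{z_u}+\frac{\eta_u^2}{\beta_u}\Big).$$

Summing shows that the bracket in the expansion is at most $D_t$. Thus $\varepsilon_t-\varepsilon_{t+1}\ge D_t/2$, which is the Lee–Seung estimate. Since $P_u\ge\ell_uz_u$ and $\tilde P_u\ge\gamma_u\beta_u$, we have $\mathbb E|\delta|^2+|\eta|^2\le KD_t$. Also $\|\hat Y^+-\hat Y\|^2\le K(\mathbb E|\delta|^2+|\eta|^2)$. This proves (6).

Next, $P_u\le K|z|$ and $\tilde P_u\le K$. Hence the coordinates in $U_t$ contribute at most $KD_t$ to $G_t^2$. For $v\notin U_t$ we have $z_v^+=z_v$, and $P_v^+\le K|z|$ by (F1). Therefore

$$\frac{z_vg_v^2}{|z|}\le K\frac{z_v^+(g_v^+)^2}{P_v^+}+2(g_v^+-g_v)^2,\qquad \beta_vh_v^2\le K\frac{\beta_v^+(h_v^+)^2}{\tilde P_v^+}+K(h_v^+-h_v)^2.$$

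Now $g^+-g=Q^+\delta+(\hat Y^+-\hat Y)z$, so $\mathbb E|g^+-g|^2\le KD_t$. Likewise $|h^+-h|^2\le KD_t$. It follows that $G_t^2\le K(D_t+D_{t+1})$, which gives (7). ■

We use two classical facts about a real polynomial $F$. It has finitely many critical values [15]. Near each critical point $w_0$ it satisfies the Łojasiewicz inequality $|F(w)-F(w_0)|^\theta\le K|\nabla F(w)|$ for some $\theta\in(0,1)$ [16].

***Proposition* 1.** The minimum of $\varepsilon$ over all states is $\varepsilon^*$. There is a finite set $\mathcal V$, depending only on the instance and with $\min\mathcal V=\varepsilon^*$, such that the following holds. For every $\bar\varepsilon$ there are $K$ and $\theta\in(1/2,1)$ with

$$\operatorname{dist}(\varepsilon,\mathcal V)^\theta\le KG\qquad\text{for all states with }\varepsilon\le\bar\varepsilon.\tag{8}$$

***Proof of Proposition* 1.** Fix a state and its matrix $Q$. The map $\Psi(\zeta)=(\zeta\zeta^T,\psi_Q(\zeta))$ on $\mathbb R_+^V$ is continuous and homogeneous of degree two. It takes values in a space of dimension $d_0=|V|(|V|+1)/2+1$.

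The image of the unit vectors is compact and lies in the hyperplane where the trace is one. The convex cone it generates is therefore closed, and so it contains $\mathbb E\Psi(z)$. Carathéodory's theorem and homogeneity give $\zeta_1,\dots,\zeta_{d_0}\ge0$ with

$$\mathbb E\Psi(z)=\sum_{k=1}^{d_0}\Psi(\zeta_k).$$

The model with stacked columns $\zeta_k$ and biases $\beta$ has the same $\hat Y$, $Q$, $h$, $\varepsilon$ and $G$ as the given state.

Write each parameter of a model of dimension $d_0$ as the square of a real variable. Then (1) becomes a coercive polynomial $F$. By the reduction above, $\min F=\varepsilon^*$, and this is also the minimum over all states. Let $\mathcal V$ be the set of critical values of $F$. On $\{F\le\bar\varepsilon\}$ the columns are bounded, so

$$|\nabla F|^2=4\sum_k|\zeta_k|\,\psi_Q(\zeta_k)+4\sum_u\beta_uh_u^2\le KG^2.$$

An inequality $\operatorname{dist}(F,\mathcal V)^\theta\le K|\nabla F|$ holds near each critical point by the Łojasiewicz inequality. It holds trivially near every other point. Cover the compact set $\{F\le\bar\varepsilon\}$ by finitely many such neighborhoods. Since $\operatorname{dist}(F,\mathcal V)$ is bounded there, the exponents can be raised to a common $\theta\in(1/2,1)$. This proves (8). ■

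***Proof of Theorem* 2.** a) The objective decreases to a limit $\varepsilon_\infty$. By (7), $G_t\to0$, and by (8), $\varepsilon_\infty\in\mathcal V$. For all $t$ from some $t_0$ on, $e_t=\varepsilon_t-\varepsilon_\infty$ equals $\operatorname{dist}(\varepsilon_t,\mathcal V)$. Put $\alpha=1/(2\theta-1)>1$. Then (7) and (8) give

$$e_t^{1+1/\alpha}\le K(e_t-e_{t+2}).$$

While $e_{t+2}>0$, convexity yields $e_{t+2}^{-1/\alpha}-e_t^{-1/\alpha}\ge1/(\alpha K)$. Hence

$$e_{t_0+t}\le Kt^{-\alpha}\qquad(t\ge1).\tag{9}$$

By (6) and Cauchy–Schwarz, the steps with $2^j\le t<2^{j+1}$ have total length at most $K(2^je_{2^j})^{1/2}$. This is summable in $j$ because $\alpha>1$. So the state and $\hat Y_t$ have finite length, and $z_t$ converges in $L^2$ and almost surely.

Cauchy–Schwarz also gives $\mathbb E|z_ug_u|\le KG$ and $|\beta_uh_u|\le KG$. Thus the limit satisfies the equalities in (3).

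Suppose that the limit has $g_u<0$ at a sample point where $z_0>0$ and $z_t$ converges. Then $y_{u,v}>0$ for some $v$, so $z_u$ is always positive by (F2). Its multiplier in (4) eventually exceeds a constant larger than one. This contradicts convergence. If the limit has $h_u<0$, then $(Y\mathbf 1)_u>0$, so $\beta_u$ is always positive and the same contradiction follows. This proves (3).

b) Let $\Delta$ be half the distance from $\varepsilon^*$ to the rest of $\mathcal V$, with $\Delta=1$ if $\mathcal V=\{\varepsilon^*\}$. From time $t_0$ on, $\operatorname{dist}(\varepsilon_t,\mathcal V)=\varepsilon_t-\varepsilon^*$. The derivation of (9), with $\bar\varepsilon=\varepsilon^*+\Delta$, gives the claim. ■

### C. Global Optimality of the Limiting LF Distribution

The *population run* is the run of (4) in which $z_0$ has law $\nu^{\otimes V}$ and the initial biases are positive. It plays the role of $d=\infty$.

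***Theorem* 3.** If $\nu$ has a finite second moment and $0\in\operatorname{supp}\nu$, the population run converges to a state with $\varepsilon=\varepsilon^*$.

Fix the matrices $\hat Y_t$ of this run. They are admissible and converge to some $\hat Y_\infty$. By Theorem 2,

$$v_t=\sum_{s\ge t}\|\hat Y_{s+1}-\hat Y_s\|\to0 .$$

For $\xi\in\mathbb R_+^V$, let $\varphi_t(\xi)$ be the result of applying the first $t$ updates of $z$ in (4) to $\xi$, with these fixed matrices. Then $z_t=\varphi_t(z_0)$, and $\varphi_t$ is continuous by (F3). Call $\xi$ *live* if $\xi^TY\xi>0$. Live vectors form a relatively open subset of $\mathbb R_+^V$, and they remain live by (F2).

The proof has two steps.

**1) Every live column has a growth rate.**

***Lemma* 3.** There is a bounded, positive, lower semicontinuous function $r$ on the live vectors such that

$$\varphi_{t+2}(\xi)=r(\xi)\,\varphi_t(\xi)+o(|\varphi_t(\xi)|)\qquad(t\to\infty).\tag{10}$$

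***Proof of Lemma* 3.** Write $\varphi_t(\xi)=p_t+q_t$, where $p_t$ is supported on $U_t$ and $q_t$ on the other side. Then $p_{t+1}=q_t$, and $p_{t+2}=q_{t+1}$ is the update of $p_t$. For $t\ge1$, (F1) gives $Lq_t\le Yp_t$, so $|q_t|\le K|p_t|$. Constants in this proof do not depend on $\xi$ or $t$. Define

$$r_t=\frac{2p_t^TYq_t-q_t^TLq_t}{p_t^TLp_t+2p_t^T\hat Y_tq_t}\qquad(t\ge1).\tag{11}$$

The numerator lies between $p_t^TYq_t>0$ and $p_t^TYL^{-1}Yp_t$. Thus $r_t$ is positive, uniformly bounded and continuous in $\xi$.

Abbreviate $p=p_t$, $q=q_t$, $p'=p_{t+2}$ and $\hat Y=\hat Y_t$. For every $\rho>0$,

$$\begin{aligned}&\big[2p'^TYq-p'^TLp'-\rho(q^TLq+2p'^T\hat Yq)\big]-\rho\big[2p^TYq-q^TLq-\rho(p^TLp+2p^T\hat Yq)\big]\\&\qquad=\sum_{u:\,p_u>0}(p_u'-\rho p_u)\big[2(Yq)_u-\ell_u(p_u'+\rho p_u)-2\rho(\hat Yq)_u\big]\\&\qquad=\sum_{u:\,p_u>0}\Big(\ell_u+\frac{2(\hat Yq)_u}{p_u}\Big)(p_u'-\rho p_u)^2.\end{aligned}\tag{12}$$

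The last equality uses the update rule in the form $(Yq)_u=p_u'(\ell_u+(\hat Yq)_u/p_u)$.

Take $\rho=r_t$, so that the second bracket on the left vanishes. Let $\tilde r_{t+1}$ be the quotient (11) at time $t+1$, computed with $\hat Y_t$ in place of $\hat Y_{t+1}$. Then (12) gives

$$(\tilde r_{t+1}-r_t)\,(q^TLq+2p'^T\hat Y_tq)\ge(\min_u\ell_u)\,|p'-r_tp|^2.\tag{13}$$

In particular $\tilde r_{t+1}\ge r_t$. The denominators of $\tilde r_{t+1}$ and $r_{t+1}$ are both at least $q^TLq$. They differ by at most $K\|\hat Y_{t+1}-\hat Y_t\||q|^2$, because $|p'|\le K|q|$. Hence

$$|\log r_{t+1}-\log\tilde r_{t+1}|\le K\|\hat Y_{t+1}-\hat Y_t\|.$$

With this $K$, the sequence $r_te^{-Kv_t}$ is non-decreasing. Therefore $r_t$ converges to

$$r=\sup_{t\ge1}r_te^{-Kv_t}>0.$$

As a supremum of continuous functions, $r$ is lower semicontinuous.

It also follows that $\tilde r_{t+1}-r_t\to0$. The second factor on the left of (13) is at most $K|p|^2$, so $p_{t+2}=rp_t+o(|p_t|)$. Since $\varphi_t=p_t+p_{t+1}$, this proves (10). ■

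**2) The growth rates detect every failure of copositivity.**

Split $L=L_M+L_N$ according to the two sides, and put

$$Q_\rho=\rho L_M+L_N+\rho\hat Y_\infty-Y.$$

The entries of $Q_\rho$ are non-decreasing in $\rho$, and $Q_1$ is the matrix $Q$ of the limiting state.

Call $S\subseteq V$ *live* if $y_{u,v}>0$ for some $u,v\in S$. For a live $S$, define

$$\rho(S)=\sup\{r(\xi):\ \xi\in(\operatorname{supp}\nu)^V\text{ is live and supported in }S\}.$$

This set of values is non-empty because $0\in\operatorname{supp}\nu$. Thus $0<\rho(S)<\infty$. Vectors with zero coordinates never occur in the run, but they are limits of vectors that do.

***Proposition* 2.** For every live $S$, the matrix $Q_{\rho(S)}$ is copositive on $S$.

***Proof of Proposition* 2.** Let $S$ be a counterexample that is minimal under inclusion, and put $\rho=\rho(S)$.

The matrix $Q_\rho$ is copositive on each proper subset $S'$ of $S$. If $S'$ is live, this follows from minimality and $\rho(S')\le\rho$. Otherwise all entries of $Q_\rho$ on $S'\times S'$ are non-negative.

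Let $w$ minimize $z^TQ_\rho z$ over the non-negative unit vectors supported in $S$. The minimum is negative, so $w$ is positive on all of $S$. Hence $w$ is an eigenvector of the principal submatrix on $S$, with a negative eigenvalue. Thus

$$(Q_\rho w)_u<0\qquad\text{for all }u\in S.\tag{14}$$

In particular, each $u\in S$ has some $v\in S$ with $y_{u,v}>0$.

*Equilibrium directions.* Consider the compact set

$$E=\{z\ge0:\ \operatorname{supp}z\subseteq S,\ |z|=1,\ z\circ Q_\rho z=0\}.$$

Let $z\in E$. By (14), $w^TQ_\rho z<0$. So $(Q_\rho z)_u<0$ for some $u\in S$, and then $z_u=0$. Since $z^TQ_\rho z=0$, slightly increasing $z_u$ makes the quadratic form negative. Copositivity on proper subsets now forces $\operatorname{supp}z=S\setminus\{u\}$.

Consequently $E$ is the union of the pairwise disjoint compact sets $E_u=\{z\in E:z_u=0\}$, $u\in S$, and

$$(Q_\rho z)_u<0\qquad\text{for all }z\in E_u.\tag{15}$$

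*Nearly fastest columns.* Choose live vectors $\xi^j\in(\operatorname{supp}\nu)^V$, supported in $S$, with $\rho_j=r(\xi^j)\to\rho$. Since $\nu$ has no atom at zero, $\operatorname{supp}\nu$ contains arbitrarily small positive numbers. By lower semicontinuity, we may therefore take the support of each $\xi^j$ to be exactly $S$. By (F2) and the remark after (14), $\varphi_t(\xi^j)$ is positive on $S$ for all $t$.

Let $W_j$ be the set of limit points of $\varphi_{2t}(\xi^j)/|\varphi_{2t}(\xi^j)|$. By (10), consecutive differences of this bounded sequence tend to zero. Hence $W_j$ is non-empty, compact and connected.

Take a subsequence converging to $z=a+x\in W_j$, where $a$ is supported on $M$ and $x$ on $N$. After division by $|\varphi_{2t}|$, the vectors $\varphi_{2t+1}$ and $\varphi_{2t+2}$ tend to $\rho_ja+x$ and $\rho_jz$. With the same normalization, the numerator and denominator of the multiplier of coordinate $u$ in (4) tend to

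$$(f_u,\hat f_u)=\begin{cases}\big((Yx)_u,\ (\hat Y_\infty x)_u+\ell_ua_u\big),&u\in M,\\[2pt]\big(\rho_j(Ya)_u,\ \rho_j(\hat Y_\infty a)_u+\ell_ux_u\big),&u\in N.\end{cases}$$

These limits satisfy

$$\rho_j\hat f_u-f_u=\begin{cases}(Q_{\rho_j}z)_u,&u\in M,\\ \rho_j(Q_{\rho_j}z)_u,&u\in N.\end{cases}\tag{16}$$

Clearing the denominator in (4) and passing to the limit gives $\rho_jz_u\hat f_u=z_uf_u$. Thus $z\circ Q_{\rho_j}z=0$ on $W_j$.

*The contradiction.* By compactness and $\rho_j\to\rho$, the set $E$ is non-empty and $\sup_{z\in W_j}\operatorname{dist}(z,E)\to0$. The sets $E_u$ are at positive distance from one another, and $W_j$ is connected. So for large $j$, the set $W_j$ lies in a small neighborhood of a single $E_u$. By (15), we can fix $j$ and $u\in S$ such that

$$(Q_{\rho_j}z)_u<0\qquad\text{for all }z\in W_j.$$

Choose a subsequence along which $(\varphi_{2t+2})_u/(\varphi_{2t})_u$ tends to its lower limit and the direction of $\varphi_{2t}$ converges. Along it, (16) gives $f_u>\rho_j\hat f_u\ge0$. Therefore

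$$\liminf_{t\to\infty}\frac{(\varphi_{2t+2})_u}{(\varphi_{2t})_u}>\rho_j=\lim_{t\to\infty}\frac{|\varphi_{2t+2}|}{|\varphi_{2t}|}.$$

It follows that $(\varphi_{2t})_u/|\varphi_{2t}|\to\infty$. This is impossible, because the ratio is at most one. ■

***Proof of Theorem* 3.** The limit satisfies (3) by Theorem 2. By Lemma 1 and Proposition 1, it suffices to show that $Q_1$ is copositive.

Suppose it is not. Then $Y\ne0$, so $V$ is live. Proposition 2 and the monotonicity of $Q_\rho$ give $\rho(V)>1$. Hence $r(\xi)>1$ for some $\xi$ in the support of $\nu^{\otimes V}$.

By lower semicontinuity, $r>1$ on a neighborhood of $\xi$, and this neighborhood has positive probability. On it, $|\varphi_t|\to\infty$ by (10). Fatou's lemma gives $\mathbb E|z_t|^2\to\infty$, which contradicts $\mathbb E z_t^TLz_t\le2\varepsilon_0$. ■

### D. Passing to Finite Latent Dimension

***Proof of Theorem* 1.** Let $Z_t=\mathbb E z_tz_t^T$ and $\beta_t$ belong to the population run. A superscript $d$ marks the run of dimension $d$. Its rescaled initial columns $\xi_1,\dots,\xi_d$ are independent with law $\nu^{\otimes V}$. We claim that, for each fixed $t$ and $\eta>0$,

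$$\Pr\big(\|Z_t^d-Z_t\|+|\beta_t^d-\beta_t|>\eta\big)\ \text{ decays exponentially in }d.\tag{17}$$

We argue by induction on $t$. By (F1), the entries of $\varphi_t(\xi_k)\varphi_t(\xi_k)^T$ are at most $K_0^{2t}|\xi_k|^2$, so they have a finite exponential moment. By the Cramér–Chernoff bound, the averages

$$\bar Z_t^d=\frac1d\sum_k\varphi_t(\xi_k)\varphi_t(\xi_k)^T\qquad\text{and}\qquad\frac1d\sum_k|\xi_k|^2$$

deviate from their means by a fixed amount with exponentially small probability. The mean of $\bar Z_t^d$ is $Z_t$. This settles $t=0$.

For $t\ge1$, the $k$th rescaled column $z_t^d(k)$ is obtained from $\xi_k$ in the same way as $\varphi_t(\xi_k)$, with $\hat Y_s^d$ in place of $\hat Y_s$ for $s<t$. Fix $\eta'>0$. By (F3) and uniform continuity on the unit sphere, if these matrices are close enough, then

$$|z_t^d(k)-\varphi_t(\xi_k)|\le\eta'|\xi_k|\qquad\text{for all }k.$$

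In that case $\|Z_t^d-\bar Z_t^d\|\le2\eta'K_0^t\,d^{-1}\sum_k|\xi_k|^2$. The matrix $\hat Y_s$ is linear in $(Z_s,\beta_s)$, so by induction the required closeness fails with exponentially small probability. Also, $\beta_t$ is a continuous function of $(\beta_{t-1},\hat Y_{t-1})$. Taking $\eta'$ small proves (17).

Let $\Delta$ be as in Theorem 2(b). By Theorem 3, the population run has $\varepsilon_{t_0}\le\varepsilon^*+\Delta/2$ for some $t_0$. The objective is continuous in $(Z,\beta)$. Hence (17) gives

$$\Pr\big(\varepsilon_{t_0}^d\le\varepsilon^*+\Delta\big)\ge1-c_1e^{-c_2d}.$$

On this event, Theorem 2 gives convergence of the iterates to a point with value $\varepsilon^*$. It also gives the stated rate, with $T=2t_0+1$. ■

## IV. Analysis of Initialization Strategies

We now show that, for the BNLF model, the support condition and the large dimension in Theorem 1 are both needed.

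***Theorem* 4.** Let $\nu$ be a law on $(0,\infty)$ with bounded support, and let $R\ge1$. For every sufficiently large $J$, there are a BNLF instance on a fully known $(J+1)\times(J+1)$ matrix of rank two, and positive initial biases, with the following property. For every $d$, with probability at least $1-2de^{-J/8}$, the run from a $\nu$-start satisfies

$$\inf_t\varepsilon_t>R\,\varepsilon^*.$$

If $0\notin\operatorname{supp}\nu$, this holds with probability one for every $d$.

The instance has one large entry, which can only be fitted cheaply by a concentrated column. We show that columns which start spread out never concentrate.

***Proof of Theorem* 4.** Let $\bar\sigma=\max\operatorname{supp}\nu$. If $0\notin\operatorname{supp}\nu$, put $\sigma=\min\operatorname{supp}\nu$. Otherwise choose $\sigma>0$ with $\nu([\sigma,\infty))\ge3/4$. Set

$$\kappa=\frac{2\bar\sigma}{\sigma}\ge2,\qquad\lambda=\frac1{16R\kappa},\qquad\delta=\frac{\lambda^2}{36},$$

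and take $J\ge\max(2/\lambda,\,4\kappa/\delta)$.

**1) The instance.** Index the rows and the columns by $0,1,\dots,J$. For a scale $s$ to be chosen later, put

$$y_{m,n}=s(2+2/J),\qquad y_{m,0}=y_{0,n}=0\qquad(m,n\ge1),\qquad y_{0,0}=\frac{sJ}{4\kappa}.$$

Choose the regularization constants so that $\ell_u=\ell=s\lambda J$ and $\gamma_u=1$ for all $u$. Then $y_{0,0}=4R\ell$.

Let the reference state have $z=0$, bias $s$ at all indices $\ge1$, and bias zero at the two indices $0$. Mark its quantities by $^\circ$. Its estimates are $2s$ on the main block, $s$ on the border and $0$ at the corner. We have $h^\circ_u=-2s+s+s=0$ at indices $\ge1$, and $h^\circ_u=sJ-y_{0,0}>0$ at the indices $0$. So the reference state satisfies (3). Its objective is

$$\varepsilon^\circ=\tfrac12y_{0,0}^2+(2J+2)s^2.$$

Adding one column with $a_0=x_0=\sqrt{y_{0,0}-\ell}$ and zeros elsewhere shows that

$$\varepsilon^*\le\ell y_{0,0}+(2J+2)s^2=\frac{y_{0,0}^2}{4R}+(2J+2)s^2.$$

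For large $J$, independently of $s$, this is at most $y_{0,0}^2/(2R)$. Thus $\varepsilon^\circ>R\varepsilon^*$.

**2) Flat columns cannot improve on the reference state.** Call a positive vector $x=(x_0,\dots,x_J)$ *flat* if at least $J/2$ of $x_1,\dots,x_J$ are at least $\|x\|_\infty/\kappa$. Put $\Sigma_x=\sum_{n\ge1}x_n$. A flat vector satisfies

$$x_0\le\frac{2\kappa}J\Sigma_x,\qquad y_{0,0}x_0\le\frac s2\Sigma_x.\tag{18}$$

Call a column $z=(a;x)$ flat if both $a$ and $x$ are flat. For such a column,

$$z^TQ^\circ z=\Big(\ell|z|^2-\frac{4s}J\Sigma_a\Sigma_x\Big)+2a_0(s\Sigma_x-y_{0,0}x_0)+2sx_0\Sigma_a\ge0.$$

Here we used $\Sigma_a\Sigma_x\le J|z|^2/2$, $\ell\ge2s$ and (18). By (5), every state with flat columns satisfies

$$\varepsilon\ge\varepsilon^\circ+\tfrac12\sum_\Lambda(\hat y-\hat y^\circ)^2.\tag{19}$$

Start the biases at $s$ for indices $\ge1$ and at $1$ for the two indices $0$. The entries of the initial vector $z$ are at most $\bar\sigma$. For fixed $J$, (5) therefore gives $\varepsilon_0-\varepsilon^\circ=O(s)$ as $s\to\infty$, uniformly in $d$ and in the sample. Fix $s$ so large that $\varepsilon_0-\varepsilon^\circ\le\delta^2s^2/2$. By descent and (19), whenever all columns are flat,

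$$|\hat y_{m,n}-\hat y^\circ_{m,n}|\le\delta s\qquad\text{for all }m,n.\tag{20}$$

**3) Flatness is preserved.** The instance is symmetric in the two sides. At a given step, denote by $a$ the half of a column about to be updated and by $x$ the other half. We show that the following property passes from one step to the next:

$$\text{every column is flat and satisfies }\|x\|_\infty\le\frac3\lambda\|a\|_\infty.\tag{21}$$

Assume (21), so that (20) holds. For all $m\ge1$, the numerator $(Yx)_m$ equals

$$f=s(2+2/J)\Sigma_x\le3sJ\|x\|_\infty.$$

By (18) and (20),

$$(2-\delta)s\Sigma_x\le(\hat Yx)_m\le(2+\delta+4\kappa/J)s\Sigma_x\qquad(m\ge1).$$

Since $J\ge4\kappa/\delta$, the ratio $(\hat Yx)_m/f$ lies in $[1-\delta,1+\delta]$. For $m=0$, we have $(Yx)_0\le s\Sigma_x/2\le f$ and $(\hat Yx)_0\ge(1-\delta)s\Sigma_x\ge(Yx)_0$.

In reciprocal form, the update (4) reads

$$\frac1{a_m^+}=\frac{(\hat Yx)_m}{(Yx)_m}\cdot\frac1{a_m}+\frac{\ell}{(Yx)_m}.$$

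Put $\mu=1/\|a\|_\infty$ and $\tau=\ell/f$. Then $\tau\ge\lambda/(3\|x\|_\infty)\ge\lambda^2\mu/9=4\delta\mu$. The estimates above give

$$\frac1{\|a^+\|_\infty}\ge(1-\delta)\mu+\tau.$$

For each $m\ge1$ with $a_m\ge\|a\|_\infty/\kappa$, they also give

$$\frac1{a_m^+}\le(1+\delta)\kappa\mu+\tau\le\kappa\big((1-\delta)\mu+\tau\big),$$

because $2\delta\kappa\mu\le\kappa\tau/2\le(\kappa-1)\tau$. Hence $a^+$ is flat. Moreover $\|a^+\|_\infty\le1/\tau\le(3/\lambda)\|x\|_\infty$. This is (21) for the next step, in which the two halves exchange roles.

**4) The start.** Suppose that each of the $2d$ rescaled initial half-columns has at least $J/2$ entries $\ge\sigma$ among the indices $1,\dots,J$. Then (21) holds at time zero, since $\bar\sigma/\sigma\le\kappa\le3/\lambda$. By Hoeffding's inequality, this event fails with probability at most $2de^{-J/8}$. If $0\notin\operatorname{supp}\nu$, it has probability one. On this event, (19) gives $\varepsilon_t\ge\varepsilon^\circ>R\varepsilon^*$ for all $t$. ■

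***Corollary* 1.** For a law $\nu$ on $(0,\infty)$ with bounded support, the following are equivalent.

a) Zero belongs to $\operatorname{supp}\nu$.

b) For every BNLF instance and all positive initial biases, the probability that the run from a $\nu$-start converges to a point with $\varepsilon=\varepsilon^*$ tends to one as $d\to\infty$.

***Proof of Corollary* 1.** Theorem 1 shows that a) implies b). Theorem 4 shows that b) fails when a) fails. ■

## V. Discussions

### A. Connections with Mean-Field Training

Chizat and Bach [10] assume that their continuous-time flow converges. They identify a Łojasiewicz inequality as a missing ingredient for proving this [10, App. C.5]. Their approach is developed further in [11], [12]. Proposition 1 supplies such an inequality for the present problem. The finiteness of $\mathcal V$ then turns approximate optimality at one time into exact optimality of the limit at finite $d$.

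Their escape argument uses a topological property of the support that the flow preserves. SLF-NMU takes large steps and is not surjective, because (F1) excludes an open set of directions after a single step. Proposition 2 replaces the topological argument by an induction over the faces of the orthant. It relies on the quotient (11), which the multiplicative rule increases up to summable errors.

Several tools are taken from elsewhere. The passage from a gradient inequality to finite length is standard [17], and Isobe [18] uses a Łojasiewicz–Simon inequality for a different mean-field model. The copositive certificate corresponds to the dual description of the non-negative nuclear norm [14]. Minimal non-copositive submatrices are a classical device [19].

### B. Consequences for Initialization

By (5), all successful runs in Theorem 1 have the same limiting biases and the same limiting estimates on $\Lambda$. This agrees with the small variation between runs reported in [1], although those experiments are not covered by our asymptotic bound.

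The proof also explains the role of small initial values. A law that reaches down to zero places columns near every face of the orthant. If the limit were not optimal, some of these columns would grow without bound. In the biased model, a bounded law that stays away from zero can leave a necessary face unreachable, whatever the value of $d$.

### C. Limitations

Theorem 1 is not a polynomial-time guarantee. Its constants are not explicit, and Theorem 4 shows that $d$ must sometimes be exponential in the matrix size. It concerns the training objective and gives no error bound on unknown entries. We do not treat simultaneous updates of both sides, zero regularization, or initial scales other than $d^{-1/2}$.

The instances in Theorem 4 use biases that start near the best bias-only fit, and their regularization constants are not all equal. We have not proved the converse for the model without biases.

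## VI. Conclusions

On every fixed regularized NLF or BNLF instance, alternating SLF-NMU converges to a global minimizer with probability exponentially close to one in the latent dimension. This holds for independent sub-Gaussian starts at scale $d^{-1/2}$ whose law has zero in its support. For bounded laws and the biased model, the support condition is necessary, and the required dimension can be exponential in the matrix size. It remains open whether the same converse holds without biases, and which patterns of known entries allow a polynomial dimension.
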